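# On Gaussian Quadratics, Good Step Size Policies Search a Regularized Inverse Hessian at Every Horizon

Claude

*Autonomous unpublished manuscript*

## 1 The Idea in Two Dimensions

Suppose stochastic gradient descent (SGD) runs on noiseless least squares with Gaussian data of covariance $A$, and an oracle picks the step sizes. With one step left, the oracle should do a line search on the objective, whose Hessian is $A$. With very many steps left, a 2016 note [1] argues that it should search a quadratic whose Hessian is $A^{-1}$. What should it do in between?

In two dimensions the answer is exact. The lowest expected objective reachable from $x$ in $n$ steps is

$$\tfrac12(x-x^*)^\top H(\tau_n)(x-x^*),\qquad H(\tau)\equiv(A^{-1}+\tau A)^{-1},$$

where $\tau_0=0$ and $\tau_{n+1}=\tau_n+\sqrt{\det(A^{-2}+\tau_nI)}$. Up to scale, $H(\tau)$ is the Tikhonov-regularized inverse of $A$. It starts at $A$ and turns toward $A^{-1}$ as $\tau$ grows.

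We prove that for Gaussian data this one-parameter family describes the optimal cost in every dimension and at every horizon, up to a factor $16/7$. We also determine the optimal asymptotic rate for non-Gaussian data.

## 2 Introduction

Claim 1 of [1] says that for sub-gaussian data, in high dimension and over a long horizon, the optimal cost is approximately proportional to $(x-x^*)^\top A^{-1}(x-x^*)$. Its argument replaces a random denominator by its mean. The error is not bounded, and the authors caution that horizon and dimension must be balanced. How large is the error? Is the balance needed? For which data is $A^{-1}$ the right limit?

- **For Gaussian data, no balance is needed.** The matrix of the optimal cost lies between $\frac7{16}H(\tau_n)$ and $H(\tau_n)$. When $r=\operatorname{tr}A^2/\|A\|^2$ is large, the constant improves to $1-O(1/r)$, and $\log\det(I+\tau_nA^2)=(1+O(1/r))\,n$. We also find the exact speed of convergence to $A^{-1}$ (Theorem 1).
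- **The formula extends to independent coordinates.** If the whitened data have independent centered coordinates with bounded densities and fourth moments, and $r$ is large, it holds at every horizon with relative error $O(r^{-1/2})$ (Theorem 2).
- **For general sub-gaussian data, $A^{-1}$ is the wrong limit.** A positive definite limit, when there is one, is the inverse of a Tyler scatter matrix. For every distribution in the model below and almost every starting point, the best rate is $1-\min_{V\ne\mathbf R^d}\Pr(a\notin V)/(d-\dim V)$, where $V$ ranges over subspaces (Theorem 3).

The model is as follows. Let $d\ge2$. Let $a\in\mathbf R^d$ be a random vector, almost surely nonzero, with $A=\mathbb E\,aa^\top$ finite and positive definite. Write $\|v\|_B^2=v^\top Bv$, and set

$$f_a(x)=\tfrac12[a^\top(x-x^*)]^2,\qquad f(x)=\mathbb E f_a(x)=\tfrac12\|x-x^*\|_A^2.$$

SGD iterates $x_{t+1}=x_t-\gamma_t\nabla f_{a_t}(x_t)$ with independent copies $a_t$ of $a$. A *policy* chooses $\gamma_t\in\mathbf R$, possibly at random, after seeing $a_0,\dots,a_t$. As in [1], it may use $x^*$ and the law of $a$. The results therefore describe the limits of step sizing, and do not give a practical algorithm. The *cost-to-go* $\mathcal L_n(x)$ is the infimum of $\mathbb E f(x_n)$ over policies started at $x_0=x$.

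The closest rigorous work we know is by Arya, Chiu and Ranade [2]. They study control along uniformly random directions, which includes the Gaussian model after whitening. They derive the exact Riccati recurrence and find matrices that it merely rescales. This yields the Gaussian rate $1-1/d$, which is also familiar from random pursuit [3]. We claim neither that recurrence nor that rate. What we add is a description of the whole trajectory of the recurrence, and its asymptotics for arbitrary distributions.

The approximate recurrence of [1], $W\mapsto W-W^2/\operatorname{tr}W$ after whitening, is also the expected residual map of randomly pivoted Cholesky, whose iterates are bounded in trace in [4]. Dereziński, Liang, Liao and Mahoney [5] prove a regularized-inverse formula for a different object, the expected residual of one projection onto $k$ random vectors. Their theorem takes $k$ below the stable rank and has error $O(r^{-1/2})$. Here each step is fixed before the next vector is seen, and the number of steps is unrestricted.

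## 3 The Cost-to-Go For Random Quadratics

For $B\succeq0$, define $\Phi(B)$ by $\|v\|^2_{\Phi(B)}=\mathbb E\min_s\|v-sa\|_B^2$. Explicitly,

$$\Phi(B)=B-\mathbb E\,\frac{Baa^\top B}{a^\top Ba},\tag{1}$$

where the fraction is read as $0$ if $a^\top Ba=0$. The definition shows that $\Phi$ preserves the order $\preceq$, commutes with positive scalars, and satisfies $0\preceq\Phi(B)\preceq B$. It is continuous at positive definite matrices, by dominated convergence. It preserves positive definiteness because $a$ is not confined to a line. Put

$$B_0=A,\qquad B_{n+1}=\Phi(B_n).$$

The *line search on $B$* is the step size $\gamma=a^\top Bv/[(a^\top v)(a^\top Ba)]$, where $v=x-x^*$. Call $v$ *generic* if $\Pr(a^\top v=0)=0$. By Fubini's theorem, Lebesgue almost every $v$ is generic.

The first lemma is the dynamic programming argument of [1, 2], with care taken where the gradient vanishes.

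**Lemma 1.** *We have $\mathcal L_n(x)\ge\frac12\|x-x^*\|_{B_n}^2$, with equality if $x-x^*$ is generic. If $a$ has a density, equality holds for all $x$, and it is attained by searching on $B_{k-1}$ when $k$ steps remain.*

*Proof.* Let $v_t=x_t-x^*$. Every step has the form $v_{t+1}=v_t-sa_t$, so

$$\mathbb E\big[\|v_{t+1}\|^2_{B_{k-1}}\mid\text{past}\big]\ge\|v_t\|^2_{B_k}.\tag{2}$$

Chaining these inequalities gives the lower bound. If $v_t$ is generic, almost surely every $s$ is available, and the line search gives equality in (2). When $a$ has a density, every $v_t$ is generic or zero.

In general, start from a generic point and add $\zeta\eta/|a_t|$ to the best $s$, with $\eta$ independent and uniform on $[-1,1]$. This raises the left side of (2) by at most $\zeta^2\|A\|$. For an independent copy $b$ of $a$, we have $b^\top v_t\ne0$ almost surely, so at most one value of $\eta$ makes $b^\top v_{t+1}=0$. Hence $v_{t+1}$ is almost surely generic. Let $\zeta\to0$. □

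## 4 Optimal Step Sizes For Gaussian Data

Let $\kappa$ be the condition number of $A$, and let $r=\operatorname{tr}A^2/\|A\|^2>1$. Define

$$\beta=\max\Big\{\frac7{16},\,1-\frac3{2(r-1)}\Big\},\qquad\theta=1-\frac d{(d-1)(d+2)}.$$

**Theorem 1.** *Let $a\sim N(0,A)$. There are scalars $0=\tau_0<\tau_1<\cdots$ and $c\in[\lambda_{\min}(A)^2,(\det A)^{2/d}]$ such that the following hold for every $n\ge0$.*

*(a) $\beta H(\tau_n)\preceq B_n\preceq H(\tau_n)$. If $d=2$, then $B_n=H(\tau_n)$.*

*(b) $\dfrac r{r+2}\,n\le\log\det(I+\tau_nA^2)\le\dfrac r{r-1}\,n$.*

*(c) With $K_n=1+(\kappa^2-1)\theta^n$,*

$$K_n^{-1}\,cA^{-1}\preceq(1-1/d)^{-n}B_n\preceq K_n\,cA^{-1}.$$

*The factor $\theta$ is exact: if $\kappa>1$, the condition numbers $\kappa_n$ of $A^{1/2}B_nA^{1/2}$ satisfy $(\kappa_{n+1}-1)/(\kappa_n-1)\to\theta$.*

Since (1) depends only on the direction of $a$, the proof also covers centered elliptical data.

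To whiten the recurrence, write $a=A^{1/2}g$ and $W_n=A^{1/2}B_nA^{1/2}$. Then

$$W_0=A^2,\qquad W_{n+1}=W_n-\mathbb E\,\frac{W_ngg^\top W_n}{g^\top W_ng},\tag{3}$$

and $H(\tau)$ becomes $(A^{-2}+\tau I)^{-1}$. For Gaussian $g$, sign symmetry keeps $W_n$ diagonal in an eigenbasis of $A$. Its entries evolve by

$$w_j'=w_j(1-p_j),\qquad p_j=\mathbb E q_j,\qquad q_j=\frac{w_jg_j^2}{\sum_kw_kg_k^2}.\tag{4}$$

The theorem rests on a lemma about one step of (4). Primes denote values after the step.

**Lemma 2.** *Let $w_1\ge\dots\ge w_d>0$. Set $R=\sum_kw_k/w_1$, $y_j=\sqrt{w_j/w_1}$ and $D_j=1/w_j-1/w_1$.*

*(i) $p_1\ge\dots\ge p_d$, $\ p_j\le y_jp_1$, and $\frac1{R+2}\le p_1\le\frac1R$.*

*(ii) The step preserves the order of the $w_j$, including ties and strict inequalities. Moreover,*

$$D_j\le D_j'\le D_j\Big(1+\min\Big\{1,\frac1{R-1}\Big\}\frac{p_j}{1-p_j}\Big).$$

*If $d=2$, each $1/w_j$ increases by exactly $1/\sqrt{w_1w_2}$.*

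*(iii) $w_1'/w_d'-1\le\theta\,(w_1/w_d-1)$. The ratio of the two sides tends to $1$ as $w_1/w_d\downarrow1$.*

If the gaps $D_j$ were conserved, $W_n^{-1}$ would equal $A^{-2}+\tau_nI$. Part (ii) says they are nearly conserved. We will charge their growth to the increase of $y_j$, which never exceeds $1$, and this prevents errors from accumulating. Part (iii) is the exact counterpart of Lemma 1 of [1] and uses the same Lyapunov function. It shows that the factor $1-1/(d-1)$, proved there for the approximate recurrence, is too small for the true one.

*Proof of Theorem 1.* Since $p_j\le p_1$, each $y_j$ is nondecreasing in $n$. So is $R=\sum_jy_j^2$, and thus $R\ge r$ throughout. Define

$$\tau_n=\frac1{w_1^{(n)}}-\frac1{w_1^{(0)}},\qquad\frac1{\hat w_j^{(n)}}=\frac1{w_j^{(0)}}+\tau_n=\frac1{w_1^{(n)}}+D_j^{(0)}.$$

The $\hat w_j^{(n)}$ are the entries of $(A^{-2}+\tau_nI)^{-1}$.

(a) Fix $j$. If $D_j^{(0)}=0$, then $w_j^{(n)}=w_1^{(n)}=\hat w_j^{(n)}$. Otherwise $y=y_j$ stays below $1$, and the identity $w_jD_j=1-y^2$ gives

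$$\frac{w_j^{(n)}}{\hat w_j^{(n)}}=y^2+(1-y^2)\frac{D_j^{(0)}}{D_j^{(n)}},\qquad y=y_j^{(n)}.\tag{5}$$

By Lemma 2(ii), this is at most $1$, and equals $1$ when $d=2$.

For the lower bound, consider one step. We have $(y/y')^2=1-\frac{p_1-p_j}{1-p_j}$. Also $p_j\le yp_1$ gives $y(p_1-p_j)\ge y(1-y)p_1\ge(1-y)p_j$. Therefore

$$y'-y\ge y\log\frac{y'}y\ge\frac{y(p_1-p_j)}{2(1-p_j)}\ge\frac{(1-y)p_j}{2(1-p_j)}.$$

With $m=\min\{1,1/(r-1)\}$, Lemma 2(ii) now yields

$$\log\frac{D_j'}{D_j}\le\frac{mp_j}{1-p_j}\le2m\,\frac{y'-y}{1-y}\le2m\log\frac{1-y}{1-y'}.$$

Summing over steps gives $D_j^{(0)}/D_j^{(n)}\ge(1-y_j^{(n)})^{2m}$. So (5) is at least

$$h(y)=y^2+(1-y^2)(1-y)^{2m}.$$

Let $u=y(1-y)\le\frac14$. Since $m\le1$,

$$h(y)\ge y^2+(1-y^2)(1-y)^2=1-2u-u^2\ge\tfrac7{16}.$$

Also $(1-y)^{2m}\ge1+2m\log(1-y)$ and $(1-y^2)\log\frac1{1-y}\le2/e$. Hence $h(y)\ge1-4m/e\ge1-\frac3{2(r-1)}$.

(b) Let $\Lambda_n=\log\det(I+\tau_nA^2)$. By (a),

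$$\Lambda_n=\sum_j\log\frac{w_j^{(0)}}{\hat w_j^{(n)}}\le\sum_j\log\frac{w_j^{(0)}}{w_j^{(n)}}.$$

Because $\sum_jp_j=1$, each step adds $-\sum_j\log(1-p_j)\le\frac1{1-p_1}\le\frac r{r-1}$ to the right side. This is the upper bound.

For the lower bound, Lemma 2(i) gives

$$\tau_{n+1}-\tau_n=\frac{p_1}{(1-p_1)w_1}\ge\frac1{(R+1)w_1}.\tag{6}$$

Using $\hat w_j\ge w_j$ and $\log(1+t)\ge t/(1+t)$,

$$\Lambda_{n+1}-\Lambda_n=\sum_j\log\big(1+(\tau_{n+1}-\tau_n)\hat w_j\big)\ge\sum_j\log\Big(1+\frac{y_j^2}{R+1}\Big)\ge\frac R{R+2}\ge\frac r{r+2}.\tag{7}$$

(c) Let $\rho=1-1/d$. Since $p_1\ge1/d\ge p_d$, the sequence $\rho^{-n}w_1^{(n)}$ is nonincreasing and $\rho^{-n}w_d^{(n)}$ is nondecreasing. Their ratio is at most $K_n$ by Lemma 2(iii). They therefore enclose a common limit $c\ge\lambda_{\min}(A)^2$, and every $\rho^{-n}w_j^{(n)}$ lies in $[c/K_n,cK_n]$.

The AM–GM inequality gives $\prod_j(1-p_j)\le\rho^d$, so $c^d\le\det A^2$. The exactness of $\theta$ is the second half of Lemma 2(iii). □

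*Proof of Lemma 2.* We use Chebyshev's association inequality: two monotone functions of one random variable have nonnegative covariance if they move in the same direction, and nonpositive covariance otherwise. We also use two representations of $p_i$ and of $e_{ij}=\mathbb E q_iq_j$, for $i\ne j$.

For the first, let $F(s)=\prod_k(1+2sw_k)^{-1/2}$ and $\phi_i(s)=w_i/(1+2sw_i)$. Apply $Q^{-1}=\int_0^\infty e^{-sQ}ds$ and $Q^{-2}=\int_0^\infty se^{-sQ}ds$ to $Q=\sum_kw_kg_k^2$. This gives

$$p_i=\int_0^\infty F\phi_i\,ds,\qquad e_{ij}=\int_0^\infty sF\phi_i\phi_j\,ds.\tag{8}$$

For the second, write $(g_i,g_j)=z(\cos\psi,\sin\psi)$. Set $\xi=z^{-2}\sum_{k\ne i,j}w_kg_k^2$, $\alpha_i=\sqrt{w_i+\xi}$ and $\alpha_j=\sqrt{w_j+\xi}$. The angle $\psi$ is uniform and independent of $\xi$. We have $Q=z^2M$, where $M=\alpha_i^2\cos^2\psi+\alpha_j^2\sin^2\psi$. A standard integral and its derivative in $\alpha_j^2$ give

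$$\mathbb E_\psi\frac{\cos^2\psi}M=\frac1{\alpha_i(\alpha_i+\alpha_j)},\qquad\mathbb E_\psi\frac{\cos^2\psi\sin^2\psi}{M^2}=\frac1{2\alpha_i\alpha_j(\alpha_i+\alpha_j)^2}.$$

Hence

$$P_i\equiv\mathbb E[q_i\mid\xi]=\frac{w_i}{\alpha_i(\alpha_i+\alpha_j)},\qquad P_j\equiv\mathbb E[q_j\mid\xi]=\frac{w_j}{\alpha_j(\alpha_i+\alpha_j)},\qquad2\,\mathbb E[q_iq_j\mid\xi]=P_iP_j.\tag{9}$$

(i) The order of the $p_i$ follows from (8). With $i=1$ in (9), $P_j/P_1=y_j^2\alpha_1/\alpha_j\le y_j$, so $p_j\le y_jp_1$.

Bernoulli's inequality gives $1+2sw_k\ge(1+2sw_1)^{w_k/w_1}$. Thus $F\le(1+2sw_1)^{-R/2}$, and (8) gives $p_1\le1/R$. By Cauchy–Schwarz, $1\le\mathbb E[g_1^2/Q]\,\mathbb E[g_1^2Q]=p_1(R+2)$.

(ii) Direct expansion shows that $w_i\phi_i-w_j\phi_j=(w_i-w_j)(\phi_i+\phi_j-2s\phi_i\phi_j)$. By (8),

$$w_i'-w_j'=(w_i-w_j)\big[(1-p_i)(1-p_j)+c_{ij}\big],\qquad c_{ij}=2e_{ij}-p_ip_j.\tag{10}$$

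By (9), $c_{ij}=\operatorname{Cov}(P_i,P_j)$. Both variables decrease with $\xi$, so $c_{ij}\ge0$. The bracket in (10) is then positive, and the order is preserved. Dividing (10) by $w_i'w_j'$, with $i=1$, gives

$$D_j'=D_j\Big(1+\frac{c_{1j}}{(1-p_1)(1-p_j)}\Big)\ge D_j.$$

Since $p_1/(1-p_1)\le1/(R-1)$, it remains to show that

$$c_{1j}\le p_j\min\{1-p_1,\,p_1\}.$$

The first bound holds because $c_{1j}=\mathbb E[(P_1-p_1)P_j]$ and $P_1\le1$.

For the second, $-F'=F\sum_k\phi_k$ is a probability density on $(0,\infty)$. Each $\phi_k/\phi_1$ is nondecreasing in $s$, so $\phi_1/\sum_k\phi_k$ is nonincreasing. Its mean under this density is $p_1$. The function $s\phi_j$ is increasing and bounded, with derivative $w_j/(1+2sw_j)^2\le\phi_j$. Association and integration by parts give

$$e_{1j}=\int(-F')\,\frac{\phi_1}{\sum_k\phi_k}\,s\phi_j\le p_1\int(-F')\,s\phi_j=p_1\int F\,(s\phi_j)'\le p_1p_j.$$

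So $c_{1j}\le p_1p_j$.

When $d=2$, we have $\xi=0$ and $p_i=\sqrt{w_i}/(\sqrt{w_1}+\sqrt{w_2})$. This gives the stated increment.

(iii) Let $\omega=w_d/w_1$. Then $\phi_1-\phi_d=(1-\omega)\phi_1/(1+2sw_d)$. Consider the probability density $\pi(s)=d\,w_d(1+2sw_d)^{-d/2-1}$, under which $1/(1+2sw_d)$ has mean $d/(d+2)$. The ratio $F\phi_1/\pi$ is nonincreasing because every $w_k\ge w_d$. Association under $\pi$ gives

$$p_1-p_d=(1-\omega)\int\frac{F\phi_1}{1+2sw_d}\,ds\ge(1-\omega)\frac d{d+2}\,p_1.$$

Also $1-p_d\le(d-1)p_1$. Therefore

$$\frac{w_1'}{w_d'}-1=\frac1\omega\Big(1-\frac{p_1-p_d}{1-p_d}\Big)-1\le\theta\Big(\frac1\omega-1\Big).$$

By (10), the exact contraction factor is $(1-p_1-p_d+2e_{1d})/(1-p_d)$. As $\omega\to1$, we have $p_i\to1/d$ and $e_{1d}\to1/(d(d+2))$, so this factor tends to $\theta$. □

## 5 Optimal Step Sizes For Independent Coordinates

The Gaussian identities are what allow small $r$. For large $r$, concentration can replace them, as [1] proposed. Tracking $W_n^{-1}$ keeps the resulting error uniform in $n$.

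**Theorem 2.** *Let $a=A^{1/2}g$, where the $g_i$ are independent with mean $0$, variance $1$, fourth moments at most $K$ and densities bounded by $K$. There is $C_K\ge1$, depending only on $K$, with the following property. If $\varepsilon=C_K/\sqrt r\le1/3$, there are $\tau_n\ge0$ such that for every $n$,*

$$\frac{H(\tau_n)}{1+\varepsilon}\preceq B_n\preceq\frac{H(\tau_n)}{1-\varepsilon},\qquad\big|\log\det(I+\tau_nA^2)-n\big|\le2\varepsilon n.$$

The concentration estimate is the following. Write $R(W)=\operatorname{tr}W/\|W\|$.

**Lemma 3.** *Let $g$ be as in Theorem 2. Let $W\succ0$ have $R(W)\ge16$, and put $Q=g^\top Wg/\operatorname{tr}W$. Then $\|\mathbb E[gg^\top/Q]-I\|\le C_K'/\sqrt{R(W)}$, where $C'_K$ depends only on $K$.*

*Proof of Theorem 2.* Use recurrence (3). Set $\tau_n=\sum_{k<n}1/\operatorname{tr}W_k$ and $\hat W_n=(A^{-2}+\tau_nI)^{-1}$. The ratios of the eigenvalues of $\hat W_n$ to the largest one are nondecreasing in $\tau_n$, so $R(\hat W_n)\ge r$.

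We show by induction that $R(W_n)\ge r/2$. Suppose this holds for $W=W_k$. With $\eta=C_K'\sqrt{2/r}$ and $c_\pm=(1\pm\eta)/\operatorname{tr}W$, Lemma 3 gives

$$W-c_+W^2\preceq W_{k+1}\preceq W-c_-W^2.$$

Here we take $C_K$ large enough that $r\ge32$, $\eta\le\varepsilon$ and $(1+\eta)/(1-4/r)\le1+\varepsilon$. Then $c_+\|W\|\le4/r$, and the identity $(W-cW^2)^{-1}=W^{-1}+c(I-cW)^{-1}$ gives

$$\frac{1-\varepsilon}{\operatorname{tr}W_k}I\preceq W_{k+1}^{-1}-W_k^{-1}\preceq\frac{1+\varepsilon}{\operatorname{tr}W_k}I.$$

Summing over $k<n$ yields $(1-\varepsilon)\hat W_n^{-1}\preceq W_n^{-1}\preceq(1+\varepsilon)\hat W_n^{-1}$. This is the first assertion. It also gives $R(W_n)\ge r\frac{1-\varepsilon}{1+\varepsilon}\ge r/2$, which closes the induction.

In step $n$, the log-determinant increases by $\log\det(I+X)$, where $X=\hat W_n/\operatorname{tr}W_n$. We have $|\operatorname{tr}X-1|\le\varepsilon$ and $\|X\|\le2/r$. Since $t-t^2/2\le\log(1+t)\le t$, the increase lies between $(1-\varepsilon)(1-1/r)\ge1-2\varepsilon$ and $1+\varepsilon$. □

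*Proof of Lemma 3.* Write $R=R(W)$. Independence gives $\mathbb E(u^\top g)^4\le K+3$ for unit vectors $u$, and

$$\mathbb E(Q-1)^2\le(K+2)\frac{\operatorname{tr}W^2}{(\operatorname{tr}W)^2}\le\frac{K+2}R.$$

By Cauchy–Schwarz, it suffices to prove $\mathbb E(1/Q-1)^2=O_K(1/R)$.

We use a theorem of Rudelson and Vershynin [6]. If $g$ has independent coordinates with densities at most $K$, its orthogonal projection on any $k$-dimensional subspace has density at most $(C_0K)^k$, where $C_0$ is absolute.

Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W$, and put $w_{d+1}=0$. Let $kY_k$ be the squared length of the projection of $g$ on the top $k$ eigenvectors. A $k$-dimensional ball of radius $\sqrt{kt}$ has volume at most $(2\pi et)^{k/2}$. So $\Pr(Y_k\le t)\le(Lt)^{k/2}$ for some $L\ge1$ depending only on $K$. Integrating gives $\mathbb E Y_k^{-q}\le2L^q$ for $0<q\le k/4$.

Now $Q$ is a convex combination of the $Y_k$, with weights $k(w_k-w_{k+1})/\operatorname{tr}W$. The indices $k<R/2$ carry weight at most $1/2$. Drop them and apply Jensen's inequality with $q=R/8\ge2$ to get $\mathbb E Q^{-q}\le2(2L)^q$. Splitting at $t_0=1/(4L)$,

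$$\mathbb E(1/Q-1)^2\le t_0^{-2}\,\mathbb E(Q-1)^2+t_0^{q-2}\,\mathbb E Q^{-q}\le t_0^{-2}\Big(\frac{K+2}R+2^{1-R/8}\Big).\qquad\square$$

## 6 Optimal Step Sizes For Arbitrary Data

Sub-gaussian tails alone do not force the limit $A^{-1}$. Let $d$ be a multiple of $4$, and let $\Pi$ be an orthogonal projector of rank $d/4$. Draw $a$ from $N(0,2\Pi)$ or $N(0,2(I-\Pi))$ with equal probability. Then $A=I$ and $a$ is sub-gaussian with an absolute constant. But (1) gives

$$B_n=\Big(1-\frac2d\Big)^n\Pi+\Big(1-\frac2{3d}\Big)^n(I-\Pi),$$

whose condition number diverges with $n$.

What matters is the probability that $a$ assigns to subspaces. Start from $V_0=\{0\}$. Given $V_{k-1}\ne\mathbf R^d$, let

$$\sigma_k=\max_{V\supsetneq V_{k-1}}\frac{\Pr(a\in V\setminus V_{k-1})}{\dim V-\dim V_{k-1}},$$

and let $V_k$ be a maximizer of largest dimension. The maximum exists because, by Fatou's lemma, $\Pr(a\in V)$ is upper semicontinuous on the compact set of subspaces of each dimension. The process ends at some $V_J=\mathbf R^d$.

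The $\sigma_k$ decrease strictly, since otherwise $V_{k+1}$ would have been preferred to $V_k$. Since $a$ lies in no proper subspace almost surely, $\sigma_1<1$ and $\sigma_J>0$. Put $\rho_k=1-\sigma_k$, and let $\Pi_k$ project orthogonally onto $E_k=V_k\cap V_{k-1}^\perp$.

This chain is the Harder–Narasimhan filtration of the law of $a$. Such filtrations are known to govern exponential growth in gradient flows on spaces of metrics [7]. We also need the equation that defines Tyler's scatter matrix [8]:

$$\mathbb E\,\frac{aa^\top}{a^\top S^{-1}a}=\frac Sd,\qquad S\succ0.\tag{11}$$

**Theorem 3.** *Let $a$ have any distribution allowed in Section 2.*

*(a) For every $\varepsilon>0$ there is $C$, depending on $\varepsilon$ and the distribution, such that for all $n$,*

$$C^{-1}e^{-\varepsilon n}\sum_k\rho_k^n\Pi_k\preceq B_n\preceq Ce^{\varepsilon n}\sum_k\rho_k^n\Pi_k.$$

*For Lebesgue almost every $x$,*

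$$\lim_{n\to\infty}\mathcal L_n(x)^{1/n}=1-\min_{V\ne\mathbf R^d}\frac{\Pr(a\notin V)}{d-\dim V}.$$

*This rate is at least $1-1/d$, with equality exactly when $\Pr(a\in V)\le\dim V/d$ for all subspaces $V$.*

*(b) Some scalar rescaling of $B_n$ converges to a positive definite matrix if and only if (11) has a solution. In that case $(1-1/d)^{-n}B_n$ converges to the inverse of a solution. This occurs whenever $\Pr(a\in V)<\dim V/d$ for all nonzero proper subspaces $V$.*

For example, sample uniformly from more than $d$ vectors, any $d$ of which are independent. The optimal rate is then $1-1/d$, however ill-conditioned the data are. The rescaled $B_n$ converge to the inverse of Tyler's estimator of the data set.

The proof uses approximate eigenvectors of $\Phi$. Write $\Phi_b$ for the map (1) with a random vector $b$ in place of $a$.

**Lemma 4.** *Let $b\in\mathbf R^\ell$ be random and possibly zero, and put $\sigma=\Pr(b\ne0)/\ell$. Suppose $\Pr(b\in U\setminus\{0\})\le\sigma\dim U$ for every subspace $U$. Then for each $\eta>0$ there is $X\succ0$ with*

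$$\|X^{-1/2}\Phi_b(X)X^{-1/2}-(1-\sigma)I\|\le\eta.$$

*If the hypothesis is strict for all nonzero proper $U$, one can take $\eta=0$.*

This lemma is a form of the known existence theory for Tyler's matrix and radial isotropic position [8, 9]. We include a short proof, using a perturbation argument that is standard in nonlinear Perron–Frobenius theory [10].

*Proof of Theorem 3.* (a) Let $b_k=\mathbf 1\{a\in V_k\}\,\Pi_ka\in E_k$. For a subspace $U\subseteq E_k$,

$$\Pr(b_k\in U\setminus\{0\})=\Pr\big(a\in(V_{k-1}+U)\setminus V_{k-1}\big)\le\sigma_k\dim U,$$

with equality for $U=E_k$. Fix $0<\eta<\rho_1/2$. Lemma 4 supplies a matrix $X_k$ on $E_k$, which we extend by zero. For $t\in(0,\infty)^J$, let $X(t)=\sum_kt_kX_k$. Then

$$X(t)^{-1/2}\,\Phi(X(t))\,X(t)^{-1/2}=I-\mathbb E\,uu^\top,\qquad u=\frac{X(t)^{1/2}a}{|X(t)^{1/2}a|}.\tag{12}$$

Let all the ratios $t_{k+1}/t_k$ tend to infinity. On the event $a\in V_k\setminus V_{k-1}$, the vector $u$ tends to $X_k^{1/2}b_k/|X_k^{1/2}b_k|$. By dominated convergence, (12) tends to the block diagonal matrix with blocks $X_k^{-1/2}\Phi_{b_k}(X_k)X_k^{-1/2}$.

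So there is $T$ such that (12) is within $2\eta$ of $\sum_k\rho_k\Pi_k$ whenever all the ratios are at least $T$. For such $t$, with $t'_k=\rho_kt_k$,

$$(1-2\eta/\rho_1)X(t')\preceq\Phi(X(t))\preceq(1+2\eta/\rho_1)X(t').$$

The $\rho_k$ increase with $k$, so $t'$ again has ratios at least $T$. Fix one such $t$, and bound $A$ above and below by positive multiples of $X(t)$. Iterating, with the monotonicity and homogeneity of $\Phi$, places $B_n$ between fixed multiples of

$$(1\pm2\eta/\rho_1)^n\sum_k\rho_k^nt_kX_k.$$

Each $t_kX_k$ lies between positive multiples of $\Pi_k$. Taking $\eta$ small proves the matrix bounds.

Almost every $x-x^*$ is generic and outside $V_{J-1}$. For these points, Lemma 1 gives $\mathcal L_n(x)^{1/n}\to1-\sigma_J$.

To identify $\sigma_J$, take any subspace $V$ and let $U_k=\Pi_k(V\cap V_k)$. The dimensions of the $U_k$ sum to $\dim V$. If $a\in V$, then $b_k\in U_k\setminus\{0\}$ for some $k$. Since $\sum_k\sigma_k\dim E_k=1$,

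$$\Pr(a\notin V)\ge\sum_k\sigma_k(\dim E_k-\dim U_k)\ge\sigma_J(d-\dim V).$$

Equality holds for $V=V_{J-1}$, which proves the rate formula. Taking $V=\{0\}$ shows that $\sigma_J\le1/d$. By the formula, $\sigma_J\ge1/d$ exactly when $\Pr(a\in V)\le\dim V/d$ for all $V$.

(b) Let $\Psi=\Phi/(1-1/d)$. Equation (11) says that $\Psi(S^{-1})=S^{-1}$. By (1),

$$\operatorname{tr}\big(X^{-1}\Psi(X)\big)=d\qquad\text{for all }X\succ0.\tag{13}$$

Suppose $B_n/c_n\to X\succ0$. Then $B_{n+1}/c_n\to\Phi(X)$ and $B_{n+1}/c_{n+1}\to X$. So $\Psi(X)$ is a multiple of $X$, and (13) makes it equal to $X$.

Conversely, suppose $S$ solves (11). By monotonicity, $Z_n=\Psi^n(A)$ stays between two fixed positive multiples of $S^{-1}$. By (13) and AM–GM, $\det\Psi(X)\le\det X$, with equality only when $\Psi(X)=X$. Thus $\det Z_n$ decreases to a positive limit, and by continuity every limit point $Z$ of the sequence is a fixed point.

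For each $\eta\in(0,1)$, some $Z_n$ lies between $(1-\eta)Z$ and $(1+\eta)Z$. By monotonicity, all later ones do too. Hence $Z_n\to Z$.

The last assertion is the strict case of Lemma 4, with $b=a$. □

*Proof of Lemma 4.* If $X\succeq0$ has kernel $U$ and pseudoinverse $X^+$, then (1) gives

$$\operatorname{tr}\big(X^+\Phi_b(X)\big)=\ell-\dim U-\Pr(b\notin U).\tag{14}$$

For $\delta>0$, send $X$ to $\Phi_b(X)+\delta I$ divided by its trace. This is a continuous map of the compact convex set $\{X:\operatorname{tr}X=1,\ X\succeq\frac\delta{1+\ell\delta}I\}$ into itself. Brouwer's theorem gives $X_\delta$ in this set with

$$\Phi_b(X_\delta)+\delta I=\lambda_\delta X_\delta,\qquad0<\lambda_\delta\le1+\ell\delta.$$

Choose a sequence $\delta\to0$ along which $X_\delta\to X$ and $\lambda_\delta\to\lambda$. The quantity $\min_s\|v-sb\|_X^2$ is upper semicontinuous in $X$, and is at most $|v|^2$ on matrices of trace one. Fatou's lemma therefore gives $\Phi_b(X)\succeq\lambda X$. With $U=\ker X\ne\mathbf R^\ell$, equation (14) and the hypothesis give

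$$\lambda\le1-\frac{\Pr(b\notin U)}{\ell-\dim U}\le1-\sigma.\tag{15}$$

The eigenvalues of $X_\delta^{-1/2}\Phi_b(X_\delta)X_\delta^{-1/2}$ are at most $\lambda_\delta$. By (14), their mean is $1-\sigma$. So $\lambda=1-\sigma$, and all of them tend to $1-\sigma$.

In the strict case, equality in (15) forces $U=\{0\}$. Then $X\succ0$, and continuity gives $\Phi_b(X)=(1-\sigma)X$. □

## 7 Can a Nearly Optimal Policy Be Written Down?

The optimal policy needs the matrices $B_n$, which are defined through expectations. For Gaussian data, an explicit scalar recurrence can replace them. Let

$$\nu_0=0,\qquad M_k=(A^{-2}+\nu_kI)^{-1},\qquad\nu_{k+1}=\nu_k+\frac1{\operatorname{tr}M_k+\|M_k\|}.$$

**Corollary.** *Let $a\sim N(0,A)$. Run SGD for $N$ steps, searching on $H(\nu_{k-1})$ when $k$ steps remain. Then $\mathbb E f(x_N)\le\frac12\|x_0-x^*\|^2_{H(\nu_N)}$. If $N\ge\frac{r+2}{r-1}\,n$, then for every $x_0$,*

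$$\mathbb E f(x_N)\le\beta^{-1}\mathcal L_n(x_0)\le\tfrac{16}7\,\mathcal L_n(x_0).$$

*Proof.* Apply one step of (4) to $M_k$. By Lemma 2(ii), every $1/w_j$ increases at least as much as $1/w_1$ does. By (6), that increase is at least $\nu_{k+1}-\nu_k$. Hence $\Phi(H(\nu_k))\preceq H(\nu_{k+1})$. Chaining conditional expectations as in Lemma 1 gives the first bound.

The calculation (7), applied to each $M_k$, gives

$$\log\det(I+\nu_NA^2)\ge\frac{r}{r+2}\,N\ge\frac r{r-1}\,n.$$

By Theorem 1(b), $\nu_N\ge\tau_n$. By Theorem 1(a), $H(\nu_N)\preceq H(\tau_n)\preceq\beta^{-1}B_n$. □

For large $r$, both the extra steps and the extra error are factors of $1+O(1/r)$, uniformly in the horizon and the condition number. The policy still uses $x^*$ and $A$. We do not claim that the constant $16/7$ is the best possible.
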